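# A necessary and sufficient optimality condition and a globally optimal thresholding algorithm for $l_p$-regularization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Every global minimizer of the $l_p$-regularized least squares problem, $0<p<1$, is a fixed point of a thresholding operator, and its nonzero entries have modulus at least an explicit number $L$. The fixed point condition is not sufficient. We strengthen it to a necessary and sufficient condition, with no assumption on the $m\times n$ matrix. If the optimal value is at most $K\lambda L^p$, we construct at most $C_p^K$ clipped thresholding operators such that each global minimizer is the unique fixed point of one of them. This bound is independent of $m$ and $n$. Its base satisfies $\ln C_p\sim 2/(ep)$ as $p\to0$, which is asymptotically best possible. For fixed $p$, the resulting algorithm approximates every global minimizer to relative accuracy $\varepsilon$ in $2^{O(K)}mn\ln(2/\varepsilon)$ operations, whereas enumeration of supports takes $n^{O(K)}$. Under the exponential time hypothesis, no algorithm is subexponential in $K$.

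**Keywords:** $l_p$-regularization, Global optimality condition, Iterative thresholding algorithm, Fixed point, Fixed-parameter tractability

**Mathematics Subject Classification:** 90C26, 90C46, 90C60

## Background

This paper concerns the global solution of the $l_p$-regularization problem

$$f^*:=\min_{s\in\mathbb R^n} f(s),\qquad f(s):=\|As-b\|^2+\lambda\|s\|_p^p, \tag{1}$$

where $0\ne A\in\mathbb R^{m\times n}$ has columns $A_i$, $b\in\mathbb R^m$, $\lambda>0$, $0<p<1$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. The model is used in compressive sensing and variable selection. Chen et al. (2010) bounded the nonzero entries of its local minimizers from below. Chen et al. (2014a) proved that it is strongly NP-hard and gave conditions on $\lambda$ that force sparsity. Xu et al. (2012) obtained a thresholding representation of the solutions for $p=1/2$.

Jiao et al. (2016) treated all $p\in(0,1)$; see also Bredies et al. (2015). Fix $0<\mu\le\|A\|^{-2}$ and put $L=(\lambda\mu(1-p))^{1/(2-p)}$. Let $h(r)$ minimize $(y-r)^2+\lambda\mu|y|^p$ over $y\in\mathbb R$, with the value $0$ chosen at a tie, and let $H$ apply $h$ to each coordinate. The iterative thresholding algorithm is

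$$z^{N+1}=H(B(z^N)),\qquad B(z):=z+\mu A^T(b-Az). \tag{2}$$

Theorem 3 of Jiao et al. states that every global minimizer is a fixed point of (2), up to the choice at ties, and that its nonzero entries have modulus at least $L$. They note that a fixed point need not be a global minimizer. Their Theorem 4 deduces a sparsity bound. Their Theorem 5 shows that accumulation points of (2) are fixed points when $\mu<\|A\|^{-2}$.

The local theory is now well developed. The whole sequence (2) converges (Attouch et al. 2013; Zeng et al. 2016). Hu et al. (2021) characterized the local minimizers by a second-order condition and showed that each sign pattern contains at most one. They also proved linear convergence when the limit is a local minimizer. Less is known about reaching global minimizers. Hu et al. (2025) obtain approximate global solutions under a restricted isometry assumption, and Liu et al. (2016) use mixed integer programming for related concave penalties. For an arbitrary matrix, the sparsity bounds reduce (1) to an enumeration of small supports (Chen et al. 2014a, Remark 1). With sparsity $k$, this leaves at least $\binom nk$ cases.

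We replace this enumeration by a list whose length does not depend on the dimensions. Throughout, $K$ is any number with

$$K\ge1,\qquad f^*\le K\lambda L^p. \tag{3}$$

Any trial point $\bar s$, such as $0$ or an iterate of (2), supplies the value $K=\max\{1,f(\bar s)/(\lambda L^p)\}$. Put

$$C_p:=(35/p)^4\,e^{2/(ep)}. \tag{4}$$

Our main result, Theorem 2, gives at most $C_p^K$ explicitly constructed thresholding operators such that each global minimizer is the only fixed point of one of them. It turns the necessary condition of Jiao et al. into a necessary and sufficient one. To our knowledge, neither a dimension-free bound of this kind nor the resulting fixed-parameter algorithm was known for (1).

Several ingredients have precedents. Hu et al. (2021) used the sign of the fourth derivative of $y^p$ to prove local quadratic growth, and Theorem 1 is a quantitative form of that idea for global minimizers. Star-convexity is a notion of Nesterov and Polyak (2006). Selecting columns by their correlation with the residual goes back to matching pursuit (Mallat and Zhang 1993), and bounded search trees are standard (Cygan et al. 2015). Kelner et al. (2023) use the fact that few coordinates can correlate with a low-dimensional subspace to obtain fixed-parameter guarantees for statistical sparse regression, under assumptions on the spectrum. The main new step here is Lemma 4, which uses global optimality in place of any lower bound on singular values.

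The "Technical preliminaries" section collects facts about functions of one variable. The "Cell thresholding and optimality conditions" section proves the main theorem, and the "Choosing the parameter $\lambda$ for a short list" section relates it to $\lambda$. The "Iterative thresholding algorithm and its global convergence" section gives the algorithm and its rate. Lower bounds are proved in the "Extremal examples" section, which is followed by the conclusion.

## Technical preliminaries

Replace $(s,A,b)$ by $(s/L,\ LA/\sqrt{\lambda L^p},\ b/\sqrt{\lambda L^p})$ and divide $f$ by $\lambda L^p$. This preserves the form of (1) and (2), the number $K$, and the product $\mu\|A\|^2$. Unless stated otherwise, we therefore assume

$$\lambda=L=1,\qquad \mu=\frac1{1-p},\qquad \|A\|^2\le1-p,\qquad f^*\le K. \tag{5}$$

Global minimizers exist because $f$ is continuous and coercive. We write

$$R=K^{1/p},\qquad \Delta(x)=f(x)-f^*,\qquad r^*=\frac{2-p}{2(1-p)},\qquad g_r(y)=(1-p)(y-r)^2+|y|^p.$$

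**Lemma 1** (Chen et al. 2014b; Jiao et al. 2016, Propositions 1 and 2) *The set of global minimizers of $g_r$ is $\{0\}$ if $|r|<r^*$, and $\{0,\operatorname{sgn}r\}$ if $|r|=r^*$. If $|r|>r^*$, it is the single point $h(r)$, which has the sign of $r$ and satisfies $|h(r)|>1$.*

The matrix $M=(1-p)I-A^TA$ satisfies $0\preceq M\preceq(1-p)I$. Put $\|x\|_M^2=x^TMx$. Expanding the squares gives

$$F(x,z):=f(x)+\|x-z\|_M^2=\sum_{i=1}^n g_{[B(z)]_i}(x_i)+\text{a term independent of }x. \tag{6}$$

Thus $H(B(z))$ minimizes $F(\cdot,z)$ over $\mathbb R^n$.

**Lemma 2** *Let $\psi(t)=1+pt-|1+t|^p$. The following statements hold.*

1. *For $t\ge-1$ we have $\psi(t)=t^2\chi(t)$, where $\chi$ is positive and convex on $[-1,\infty)$.*
2. *$t\psi'(t)\le\frac89\psi(3t/2)$ for $t\ge-1/2$.*
3. *$\psi(-3/2)\ge-p$.*
4. *$\frac12(\chi(1)+\chi(-1))-\chi(0)\ge p(1-p)/12$.*

*Proof* Taylor's formula gives

$$\chi(t)=p(1-p)\int_0^1(1-y)(1+yt)^{p-2}\,dy,$$

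and this remains valid at $t=-1$. The integrand is positive and convex in $t$, which proves 1. The tangent inequality for $\chi$ gives

$$t\psi'(t)=2t^2\left(\chi(t)+\tfrac t2\chi'(t)\right)\le2t^2\chi(3t/2)=\tfrac89\psi(3t/2),$$

which is 2. By concavity in $p$,

$$1-2^{-p}\ge p/2. \tag{7}$$

Hence $\psi(-3/2)=1-2^{-p}-3p/2\ge-p$, which is 3.

The binomial series of $(1+t)^p$ converges absolutely at $t=\pm1$. The left side of 4 therefore equals $-\sum_{j\ge2}\binom p{2j}$. Every number $-\binom p{2j}$ is positive, and $-\binom p4=p(1-p)(2-p)(3-p)/24\ge p(1-p)/12$. □

**Proposition 1** *Let $s$ be a global minimizer with support $T$, and put $w_i=|s_i|^p$. Then $w_i\ge1$ for $i\in T$, $\sum_Tw_i\le K$, $\|s\|\le R$ and $\|b\|\le2R$. If $d$ is supported in $T$ and $t_i=d_i/s_i$ for $i\in T$, then*

$$2\langle b-As,Ad\rangle=p\sum_{i\in T}w_it_i, \tag{8}$$

$$0\le\Delta(s+d)=\|Ad\|^2-\sum_{i\in T}w_i\psi(t_i). \tag{9}$$

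*Proof* The point $s$ minimizes $F(\cdot,s)$, so (6) and Lemma 1 give $|s_i|\ge1$ on $T$. This is the lower bound of Jiao et al. Next, $\|s\|_p^p\le f^*\le K$, so $\|s\|\le\|s\|_p\le R$ and $\|b\|\le\sqrt K+\|As\|\le2R$. Equation (8) is the first-order condition on $T$. Substituting it into the expansion of $f(s+d)$ gives (9). □

## Cell thresholding and optimality conditions

We first show that a global minimizer is determined by its signs and by the sizes of its entries up to a factor of two. We then show how to find these data.

**Definition 1** (*Cell thresholding operator*) A *label* is a vector $\ell$ with entries in $\{0,\pm1,\pm2,\pm4,\dots\}$ and $\|\ell\|_p^p\le K$. Its *cell* $Q(\ell)$ is the closed box of all $x$ such that each $x_i$ lies between $\ell_i$ and $2\ell_i$. The *cell thresholding operator* is

$$G_\ell(z):=P_\ell\big(H(B(z))\big),$$

where $P_\ell$ is the coordinatewise projection onto $Q(\ell)$.

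By Proposition 1, every global minimizer $s$ has a label $\ell(s)$, with the same support, defined by $1\le s_i/\ell_i(s)<2$ on that support. For any label $\ell$ we consider the iteration

$$x^0=\ell,\qquad x^{N+1}=G_\ell(x^N). \tag{10}$$

Stationarity on the cell is measured by the Frank–Wolfe gap, which can be computed coordinate by coordinate:

$$\operatorname{gap}_\ell(x):=\max_{y\in Q(\ell)}\sum_{i:\,\ell_i\ne0}\partial_if(x)\,(x_i-y_i).$$

**Lemma 3** *Let $\ell$ be a label. Then $G_\ell(z)$ is the unique minimizer of $F(\cdot,z)$ over $Q(\ell)$. Every minimizer of $f$ over $Q(\ell)$ is a fixed point of $G_\ell$. Moreover, the sequence (10) satisfies $\operatorname{gap}_\ell(x^N)\le p/90$ for some $N\le N_0:=\lceil324000\,p^{-2}R^4\rceil$.*

*Proof* By (6) and symmetry, it suffices for the first claim to minimize $g_r$ over $[\ell_i,2\ell_i]$ with $\ell_i\ge1$. On $[1,\infty)$ we have $g_r''\ge(1-p)(2-p)>0$. If $r>r^*$, the minimum over $[1,\infty)$ is attained at $h(r)$. If $r\le r^*$, then $h(r)\le0$ and $g_r'(1)=2(1-p)(r^*-r)\ge0$, so $g_r$ is increasing on $[1,\infty)$. In both cases the unique minimizer over $[\ell_i,2\ell_i]$ is the projection of $h(r)$.

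If $z$ minimizes $f$ over the cell, it also minimizes $F(\cdot,z)$ there. Hence it is a fixed point.

Finally, $f(x^{N})+\|x^{N}-x^{N-1}\|_M^2\le f(x^{N-1})$ and $f(\ell)\le(3R)^2+K\le10R^2$. Thus $\|x^N-x^{N-1}\|_M^2\le10R^2/N_0$ for some $1\le N\le N_0$. For $y\in Q(\ell)$ we have $\|y-x^N\|_M\le\|\ell\|\le R$. The first-order condition for $x^N$ now gives

$$\sum_{\ell_i\ne0}\partial_if(x^N)(x_i^N-y_i)\le2\langle M(x^N-x^{N-1}),y-x^N\rangle\le2R^2\sqrt{10/N_0}\le\frac p{90}.\qquad\square$$

For a global minimizer $s\ne0$ with support $T$, put

$$\Omega=\{x:\ x_i=0\text{ for }i\notin T,\ \ x_i/s_i\ge\tfrac12\text{ for }i\in T\},\qquad \rho(x)=\max_{i\in T}\left|\frac{x_i}{s_i}-1\right|.$$

Then $s\in Q(\ell(s))\subset\Omega$. Also put $\theta=1-p/(96R^2)$.

**Theorem 1** *Let $s\ne0$ be a global minimizer and let $z\in\Omega$. The following statements hold.*

1. *$\Delta(s+\tau(z-s))\le\tau\Delta(z)$ for $0\le\tau\le1$.*
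2. *$\Delta(z)\ge\frac{p(1-p)}{24}\rho(z)^2$.*
3. *If $x$ minimizes $F(\cdot,z)$ over a set containing the segment $[s,z]$, then $\Delta(x)\le\theta\Delta(z)$.*

*In particular, $s$ is the unique fixed point of $G_{\ell(s)}$.*

*Proof* The three inequalities are clear if $z=s$. Otherwise let $d=z-s$, $t_i=d_i/s_i\ge-1/2$ and $\rho=\rho(z)>0$. The function

$$\varphi(\tau)=\|Ad\|^2-\sum_{i\in T}w_it_i^2\chi(\tau t_i)$$

is concave on the interval where all $\tau t_i\ge-1$. This interval contains $[0,2]$ and $[-1/\rho,1/\rho]$. On it, (9) gives $\tau^2\varphi(\tau)=\Delta(s+\tau d)\ge0$.

Since $\varphi(2)\ge0$, concavity yields

$$\varphi(\tau)\le(2-\tau)\varphi(1),\qquad0\le\tau\le1. \tag{11}$$

Statement 1 follows because $\tau^2(2-\tau)\le\tau$.

Since $\varphi(\pm1/\rho)\ge0$, we also have

$$\varphi(0)\ge\varphi(0)-\frac{\varphi(1/\rho)+\varphi(-1/\rho)}2=\sum_{i\in T}w_it_i^2\left[\frac{\chi(t_i/\rho)+\chi(-t_i/\rho)}2-\chi(0)\right].$$

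Every bracket is nonnegative by convexity. Keeping one index with $|t_i|=\rho$, and using $w_i\ge1$ and Lemma 2(4), we obtain $\varphi(0)\ge p(1-p)\rho^2/12$. By (11), $\Delta(z)=\varphi(1)\ge\varphi(0)/2$. This proves 2.

Statement 2 gives $\|d\|_M^2\le(1-p)R^2\rho^2\le24R^2\Delta(z)/p$. For $\alpha\in[0,1]$, statement 1 then gives

$$\Delta(x)\le F(z-\alpha d,z)-f^*\le\left(1-\alpha+24R^2\alpha^2/p\right)\Delta(z).$$

The choice $\alpha=p/(48R^2)$ proves 3.

By Lemma 3, $s$ is a fixed point of $G_{\ell(s)}$. Any fixed point $z$ lies in $Q(\ell(s))$. It satisfies $\Delta(z)=0$ by 3, and hence $z=s$ by 2. □

Call a label $\ell$ *compatible* with $s$ if $\ell_i\in\{0,\ell_i(s)\}$ for all $i$. The next lemma shows that the residual at any nearly stationary point of a compatible cell is correlated with the missing part of $s$.

**Lemma 4** *Let $s$ be a global minimizer with support $T$, and let $\ell$ be compatible with $s$. Put $U=\operatorname{supp}\ell$ and suppose that $S=T\setminus U$ is nonempty. If $x\in Q(\ell)$ and $\operatorname{gap}_\ell(x)\le p/90$, then $v=b-Ax$ satisfies*

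$$\sum_{i\in S}s_iA_i^Tv>\frac{p\,\|v\|}{30\sqrt K}\sum_{i\in S}w_i. \tag{12}$$

*Proof* Put

$$W=\sum_{i\in S}w_i\in[1,K],\qquad X=2\sum_{i\in S}s_iA_i^Tv,\qquad v^*=b-As.$$

Let $d=x-s$ and $t_i=d_i/s_i$. Then $t_i=-1$ on $S$, $t_i\ge-1/2$ on $U$, and $v=v^*-Ad$.

The vector equal to $s$ on $U$ and to zero elsewhere belongs to $Q(\ell)$. Testing the gap with it gives

$$-2\sum_{i\in U}d_iA_i^Tv+p\sum_{i\in U}w_it_i(1+t_i)^{p-1}\le\frac p{90}.$$

Since $X=-2\langle v,Ad\rangle+2\sum_Ud_iA_i^Tv$, it follows that

$$X\ge-2\langle v,Ad\rangle+p\sum_{i\in U}w_it_i(1+t_i)^{p-1}-\frac p{90}. \tag{13}$$

We estimate the right side in two ways. By (8),

$$-2\langle v,Ad\rangle=2\|Ad\|^2+pW-p\sum_{i\in U}w_it_i.$$

As $\psi'(t)=p-p(1+t)^{p-1}$ for $t>-1$, inequality (13) becomes

$$X\ge2\|Ad\|^2+pW-\sum_{i\in U}w_it_i\psi'(t_i)-\frac p{90}.$$

Now apply (9) to $\frac32d$. The point $s+\frac32d$ has the opposite signs to $s$ on $S$, so this step uses global optimality. By Lemma 2(2) and (3),

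$$2\|Ad\|^2\ge\frac89\sum_{i\in U}w_i\psi(3t_i/2)+\frac89W\psi(-3/2)\ge\sum_{i\in U}w_it_i\psi'(t_i)-\frac89pW.$$

Therefore

$$X\ge\frac{pW}9-\frac p{90}\ge\frac{pW}{10}. \tag{14}$$

In particular, $v\ne0$.

For the second estimate, note that $-2\langle v,Ad\rangle=2\|v\|^2-2\langle v,v^*\rangle\ge\|v\|^2-\|v^*\|^2$. Also, $pt(1+t)^{p-1}\ge-1$ for $t\ge-1/2$, and $p/90\le W$. Hence (13) gives

$$X\ge\|v\|^2-\|v^*\|^2-\sum_{i\in T}w_i\ge\|v\|^2-K. \tag{15}$$

If $\|v\|^2\le2K$, then (14) gives $X\ge pW\|v\|/(10\sqrt{2K})$. If $\|v\|^2>2K$, then (15) gives $X\ge\|v\|^2/2\ge K\|v\|/\sqrt{2K}$, so the same bound holds. Since $20\sqrt2<30$, inequality (12) follows. □

We use Lemma 4 to build labels by thresholding $A^Tv$. In the next definition, $u_j$ is the number of entries of modulus $2^j$ that are still to be placed.

**Definition 2** (*Thresholding list*) A *node* is a pair $(\ell,u)$, where $\ell$ is a label and $u=(u_0,u_1,\dots)$ is a sequence of nonnegative integers. The *roots* are all pairs $(0,u)$ with $\sum_j2^{pj}u_j\le K$. A node with $u\ne0$ has the following children.

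1. Let $x$ be the first iterate of (10) with $\operatorname{gap}_\ell(x)\le p/90$, and put $v=b-Ax$.
2. For each $j\ge0$ and each integer $1\le c\le u_j$, form the set
$$\Gamma_{j,c}=\left\{i:\ \ell_i=0,\quad|A_i^Tv|>\eta_j\sqrt{u_j/c}\right\},\qquad\eta_j=\frac{p\,\|v\|}{120\cdot2^{(1-p)j}\sqrt K}. \tag{16}$$
3. For each $c$-element subset $J$ of $\Gamma_{j,c}$, create a child by setting $\ell_i=2^j\operatorname{sgn}(A_i^Tv)$ for $i\in J$ and decreasing $u_j$ by $c$.

The *thresholding list* $\mathcal L$ consists of the labels of all nodes with $u=0$ in the trees grown from the roots.

The quantity $\|\ell\|_p^p+\sum_j2^{pj}u_j$ is the same for a node and its children, so each new $\ell$ is a label. The trees are finite because $\sum_ju_j$ decreases. The construction uses only the problem data, $\mu$ and $K$.

**Lemma 5** *Every global minimizer $s$ satisfies $\ell(s)\in\mathcal L$.*

*Proof* Call a node *good* if $\ell$ is compatible with $s$ and $u_j=|S_j|$ for all $j$, where

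$$S_j=\{i:\ \ell_i=0,\ 2^j\le|s_i|<2^{j+1}\}.$$

There is a good root because $\|s\|_p^p\le K$. A good node with $u=0$ has the label $\ell(s)$. It remains to show that a good node with $u\ne0$ has a good child.

By (12), there is a $j$ with $S_j\ne\emptyset$ and

$$\sum_{i\in S_j}s_iA_i^Tv>\frac{p\|v\|}{30\sqrt K}\sum_{i\in S_j}w_i\ge\frac{p\|v\|}{30\sqrt K}\,2^{pj}u_j.$$

Let $a_1\ge\dots\ge a_{u_j}$ be the positive parts of the numbers $\operatorname{sgn}(s_i)A_i^Tv$, $i\in S_j$. Since $|s_i|<2^{j+1}$ on $S_j$, we obtain $\sum_ca_c>2\eta_ju_j$. On the other hand, $\sum_{c=1}^{u_j}\sqrt{u_j/c}\le2u_j$. Thus $a_c>\eta_j\sqrt{u_j/c}$ for some $c$.

The indices that give $a_1,\dots,a_c$ form a set $J\subset\Gamma_{j,c}\cap S_j$ on which $\operatorname{sgn}(A_i^Tv)=\operatorname{sgn}s_i$. The corresponding child is good. □

**Lemma 6** *Let $1\le k\le K$. The trees whose roots satisfy $\sum_ju_j\le k$ have at most $\left[C_p(K/k)^{1+2/p}\right]^k$ nodes in total. In particular, all the trees together have at most $C_p^K$ nodes.*

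*Proof* Put

$$D_j=120^2p^{-2}4^{(1-p)j}K,\qquad\pi_j=\frac p2\,2^{-pj},\qquad\Lambda_j=\frac{3eD_j}{\pi_j}\le2.5\cdot10^5\,p^{-3}2^{(2-p)j}K.$$

By (7), $\sum_j\pi_j\le1$. Since $\|A^Tv\|\le\|v\|$, definition (16) gives $|\Gamma_{j,c}|\le D_jc/u_j$; the set is empty if $v=0$. A node therefore has at most

$$\binom{|\Gamma_{j,c}|}{c}\le\left(\frac{eD_j}{u_j}\right)^c$$

children for a given pair $(j,c)$.

We claim that the subtree starting at $(\ell,u)$ has at most $\Phi(u):=\prod_j\Lambda_j^{u_j}/u_j!$ nodes, and argue by induction on $\sum_ju_j$. The claim holds for $u=0$. If $u\ne0$, then $\Phi(u)\ge2$, because $\Lambda_j\ge2K\ge2u_j$. Decreasing $u_j$ by $c$ multiplies $\Phi$ by at most $(u_j/\Lambda_j)^c$. The size of the subtree is thus at most

$$1+\Phi(u)\sum_j\sum_{c\ge1}\left(\frac{\pi_j}3\right)^c\le1+\frac{\Phi(u)}2\le\Phi(u),$$

which proves the claim.

It remains to sum over the roots. Put

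$$\gamma=\frac{2k}{epK},\qquad E=5\cdot10^5\,p^{-4}(K/k)^{1+2/p}.$$

Each root under consideration satisfies $E^{\,k-\sum u_j}\,e^{\gamma(K-\sum2^{pj}u_j)}\ge1$. Multiply $\Phi(u)$ by this factor and sum over all finitely supported $u$. This bounds the number of nodes by

$$E^ke^{\gamma K}\exp\Big(E^{-1}\sum_j\Lambda_je^{-\gamma2^{pj}}\Big). \tag{17}$$

The inequality $y\le e^{y/e}$, applied to $y=2^{pj}k/K$ and raised to the power $2/p$, gives $4^je^{-\gamma2^{pj}}\le(K/k)^{2/p}$. Together with (7), this yields

$$\sum_j\Lambda_je^{-\gamma2^{pj}}\le2.5\cdot10^5\,p^{-3}K(K/k)^{2/p}\sum_j2^{-pj}\le Ek.$$

Hence (17) is at most $(eE\,e^{2/(ep)})^k$, and the bound follows from $5\cdot10^5e<35^4$. Every root has $\sum_ju_j\le K$, so the choice $k=K$ gives the last statement. □

**Theorem 2** *For arbitrary data in (1), any $0<\mu\le\|A\|^{-2}$ and any $K$ satisfying (3), the following statements hold.*

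1. *The list $\mathcal L$ has at most $C_p^K$ elements. For $1\le k\le K$, at most $[C_p(K/k)^{1+2/p}]^k$ of them have $k$ or fewer nonzero entries.*
2. *Every global minimizer is the unique fixed point of $G_\ell$ for some $\ell\in\mathcal L$.*
3. *Choose any one fixed point $s^\ell$ of each $G_\ell$, $\ell\in\mathcal L$. A vector $s$ is a global minimizer if and only if*
$$f(s)\le f(s^\ell)\quad\text{for all }\ell\in\mathcal L. \tag{18}$$
*In that case $s$ is one of the points $s^\ell$.*

*In particular, problem (1) has at most $C_p^K$ global minimizers.*

*Proof* A label in $\mathcal L$ that descends from the root $(0,u)$ has $\sum_ju_j$ nonzero entries. Thus 1 follows from Lemma 6.

Statement 2 follows from Lemma 5 and Theorem 1. For the minimizer $s=0$, uniqueness holds because $Q(0)=\{0\}$.

The points $s^\ell$ exist by Lemma 3. By 2, every global minimizer is among them, however they are chosen. Hence $\min_{\ell\in\mathcal L}f(s^\ell)=f^*$, which proves 3. □

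*Remark 1* The lower bound $L$ alone leaves $\sum_{i\le K}2^i\binom ni$ possible sign patterns. Theorem 2 leaves at most $C_p^K$ candidates. It allows repeated or nearly dependent columns.

*Remark 2* No nonconvex subproblem has to be solved globally. In a cell that belongs to no global minimizer, $G_\ell$ may have several fixed points, and any of them can be used in (18).

## Choosing the parameter $\lambda$ for a short list

Statements in this section use the original units. Jiao et al. (2016, Theorem 4) proved that every global minimizer has fewer than $k$ nonzero entries when $\lambda\ge\beta(k)$, where

$$\beta(k)=k^{(p-2)/2}[\mu(1-p)]^{-p/2}\|b\|^{2-p}.$$

The same hypothesis also restricts where these entries can be. Put $\kappa_p=(2-p)^2/(4(1-p))>1$.

**Theorem 3** *Let $k\ge1$ and $\lambda\ge\beta(k)$. The following statements hold.*

1. *Theorem 2 applies with $K=k$. The signed supports of all global minimizers therefore belong to an explicit family of size at most $C_p^k$.*
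2. *Every global minimizer has at most $k/\kappa_p$ nonzero entries.*

*Proof* The inequality $\lambda\ge\beta(k)$ is equivalent to $f(0)=\|b\|^2\le k\lambda L^p$. This proves 1.

For 2, pass to the normalization (5). By (8), $|A_i^T(b-As)|=\frac p2|s_i|^{p-1}$ on the support $T$. Since $\|A\|^2\le1-p$,

$$k\ge f^*\ge\sum_{i\in T}\left(\frac{p^2}{4(1-p)}|s_i|^{2p-2}+|s_i|^p\right).$$

As a function of $y=|s_i|\ge1$, the summand has derivative $py^{p-1}(1-\frac p2y^{p-2})>0$. Its value at $y=1$ is $\kappa_p$. Hence $k\ge\kappa_p|T|$. □

*Remark 3* If $b=A\bar s+\xi$, then (3) also holds for every $K\ge1$ with

$$K\ge\frac{\|\xi\|^2}{\lambda L^p}+\sum_i\left(\frac{|\bar s_i|}L\right)^p.$$

Thus one may take $K=O(k)$ for a $k$-sparse signal with entries $O(L)$ and noise $\|\xi\|^2=O(k\lambda L^p)$. In general, $K$ can be much larger than the sparsity.

## Iterative thresholding algorithm and its global convergence

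We return to the normalization (5). Given $0<\varepsilon<1$, the algorithm has three steps.

1. Construct $\mathcal L$ by Definition 2.
2. For each $\ell\in\mathcal L$, perform $N_\varepsilon=\lceil96p^{-1}R^2\ln(24R^2/(p\varepsilon^2))\rceil$ steps of (10), and call the result $y^\ell$.
3. Return the points $y^\ell$, and mark one with the least value of $f$.

We count each real arithmetic operation, comparison, scalar power and evaluation of $h$ as one operation.

**Theorem 4** *Let $s$ be a global minimizer. For the label $\ell=\ell(s)\in\mathcal L$, the sequence (10) satisfies*

$$\Delta(x^N)\le(1-p)R^2\theta^N,\qquad|x_i^N-s_i|\le R\sqrt{24/p}\;\theta^{N/2}|s_i|\quad(1\le i\le n). \tag{19}$$

*Consequently, $|y_i^\ell-s_i|\le\varepsilon|s_i|$ for all $i$, and the marked point has value at most $(1+\varepsilon)f^*$. The algorithm uses*

$$O\left(C_p^K\,p^{-2}K^{4/p}\,mn\ln(2/\varepsilon)\right)$$

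*operations, with an absolute implied constant.*

*Proof* If $s=0$, then all iterates are zero and the accuracy claims are immediate. Let $s\ne0$. By (9) and Lemma 2(1),

$$\Delta(\ell)\le\|A(\ell-s)\|^2\le(1-p)R^2.$$

The iterates lie in the convex set $Q(\ell)\subset\Omega$, which contains $s$. Lemma 3 and Theorem 1(3) give the first inequality in (19), and Theorem 1(2) gives the second. The choice of $N_\varepsilon$ then yields

$$\Delta(y^\ell)\le\frac{p(1-p)}{24}\varepsilon^2,\qquad\rho(y^\ell)\le\varepsilon. \tag{20}$$

Since $f^*\ge\|s\|_p^p\ge1$, we have $\Delta(y^\ell)\le\varepsilon f^*$.

One step of (10), including the gap, costs $O(mn)$ operations. Each node needs at most $N_0$ steps and at most $K$ sets (16). Writing down a node costs $O(n+R)$ operations. Each element of $\mathcal L$ needs $N_\varepsilon=O(p^{-2}R^4\ln(2/\varepsilon))$ further steps. Lemma 6 completes the count. □

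*Remark 4* For fixed $p$, the operation count is polynomial in $m$, $n$ and $\ln(1/\varepsilon)$ whenever $K=O(\ln n)$. Enumeration of supports gives only $n^{O(\ln n)}$ in this range.

The clipping is needed only for finitely many steps. The algorithm thus supplies starting points from which the unmodified iteration (2) reaches every global minimizer.

**Theorem 5** *Suppose that $\delta:=1-\mu\|A\|^2>0$, and run the algorithm with $\varepsilon=\sqrt\delta/4$. For every global minimizer $s$, iteration (2) started at one of the at most $C_p^K$ points $y^\ell$ satisfies*

$$|z_i^N-s_i|\le\tfrac14\theta^{N/2}|s_i|\qquad(1\le i\le n,\ N\ge0).$$

*Proof* Take $z^0=y^{\ell(s)}$. We have $M\succeq\delta(1-p)I$. For any $z$, the point $z^+=H(B(z))$ satisfies $F(z^+,z)\le f(z)$, and hence

$$\delta(1-p)\|z^+-z\|^2\le\Delta(z). \tag{21}$$

If $s=0$, then $z^0=0$, and (21) shows that the sequence is constant.

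Let $s\ne0$. Suppose that $z\in\Omega$ and $\Delta(z)\le\delta p(1-p)/384$; by (20), this holds for $z^0$. Theorem 1(2) gives $\rho(z)\le1/4$, and (21) gives $\|z^+-z\|\le1/4$. Nonzero entries of $z^+$ have modulus greater than one, so $z^+$ vanishes outside $T$. Since $|s_i|\ge1$ on $T$, we also have $\rho(z^+)\le1/2$. Thus $z^+\in\Omega$, and Theorem 1(3) gives $\Delta(z^+)\le\theta\Delta(z)$.

By induction, $z^N\in\Omega$ and $\Delta(z^N)\le\theta^Np(1-p)/384$ for all $N$. The conclusion follows from Theorem 1(2). □

## Extremal examples

The first family of examples shows that the length of the list is essentially optimal.

**Theorem 6** *For all positive integers $q$ and $\nu$, there is an instance satisfying (5) with*

$$f^*=\|b\|^2=K=\nu\,\kappa_p\,q^{p/(2-p)}$$

*that has exactly $(q+1)^\nu$ global minimizers, all with different supports. Consequently, the least constant $C_p^{\rm opt}$ for which the number of global minimizers is always at most $(C_p^{\rm opt})^K$ satisfies*

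$$\frac{4(1-p)}{ep(2-p)}\le\ln C_p^{\rm opt}\le\frac2{ep}+4\ln\frac{35}p. \tag{22}$$

*In particular, $p\ln C_p^{\rm opt}\to2/e$ as $p\to0$.*

*Proof* Put $\sigma=q^{1/(2-p)}$. Let $f$ be the sum, over $\nu$ disjoint blocks of $q$ variables, of

$$\frac{1-p}q\,(y_1+\dots+y_q-\sigma r^*)^2+\sum_{i=1}^q|y_i|^p.$$

The associated matrix has $\|A\|^2=1-p$. If a block has two or more nonzero entries, replacing them by their sum in one coordinate strictly lowers the objective. If its only possibly nonzero entry is $\sigma y$, its value is $\sigma^pg_{r^*}(y)$.

By Lemma 1, the minimizers in a block are therefore zero and the $q$ vectors with a single entry equal to $\sigma$. Their common value is $\sigma^p(1-p)(r^*)^2=\kappa_p\sigma^p$. This proves the first statement.

For $q=\lfloor e^{(2-p)/p}\rfloor$, we obtain

$$\ln C_p^{\rm opt}\ge\frac{\ln(q+1)}{\kappa_pq^{p/(2-p)}}\ge\frac{2-p}{ep\,\kappa_p},$$

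which is the lower bound in (22). The upper bound is Theorem 2. □

*Remark 5* The case $q=1$ attains the bound in Theorem 3(2). The case $\nu=1$ shows that the spectral norm cannot be replaced by the largest column norm. Indeed, $\mu=1/\max_i\|A_i\|^2$ would give $L=\sigma$ and permit $K=\kappa_p$, although there are $q+1$ global minimizers. The assumption $p>0$ is also needed: the function $q^{-1}(y_1+\dots+y_q-\sqrt q)^2+\|y\|_0$ has a matrix of norm one, optimal value one, and $q+1$ global minimizers.

The second family concerns running time in the Turing model. We use the following consequence of the exponential time hypothesis: the independence number of an $n$-vertex graph of maximum degree three cannot be computed in time $2^{o(n)}$ (Johnson and Szegedy 1999; Impagliazzo et al. 2001).

**Proposition 2** *Fix a rational $p\in(0,1)$ and assume the exponential time hypothesis. No algorithm, given rational data for (1), $\mu$, and $K$ satisfying (3), approximates $f^*$ within a factor $1+\varepsilon$ in time $2^{o(K)}$ times a polynomial in the input length and $1/\varepsilon$.*

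*Proof* We use the original units and take $\lambda=1/(1-p)$. Put $\phi(y)=y^2-2ry+\lambda|y|^p$. By Lemma 1 and continuity, we can fix a rational $r>r^*$ such that $\omega:=-\min\phi$ lies in $(0,2/9)$.

Take a graph on $n$ vertices with maximum degree three, and let $\mathbf e_i$ be the coordinate vectors. Let $A$ have one row $(\mathbf e_i+\mathbf e_j)^T/3$ for each edge $ij$, and $9-\deg i$ rows $\mathbf e_i^T/3$ for each vertex $i$. Let all entries of $b$ be $r/3$. Then $\|A\|^2\le4/3$ and $\|b\|^2\le r^2n$, so (3) holds with $\mu=3/4$ and $K=O(n)$. Moreover,

$$f(s)=\|b\|^2+\sum_i\phi(s_i)+\frac29\sum_{\text{edges }ij}s_is_j.$$

Let $s$ be a global minimizer. Each $s_i$ minimizes $g_{r_i}$, where $r_i=r-\frac19\sum_{j\sim i}s_j$. Hence $|s_i|\le|r_i|\le r+\|s\|_\infty/3$. It follows that $\|s\|_\infty\le3r/2$ and $r_i\ge r/2>0$. By Lemma 1, $s_i\in\{0\}\cup[1,\infty)$.

If both ends of an edge were in the support, setting one of them to zero would change $f$ by at most $\omega-2/9<0$. The support is therefore independent. On an independent set the coordinates can be minimized separately, so $f^*=\|b\|^2-\omega\alpha$, where $\alpha$ is the independence number.

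The constant $\omega$ is a fixed algebraic number. An approximation with $\varepsilon$ equal to a sufficiently small constant times $1/n$ thus determines $\alpha$. An algorithm of the stated kind would compute $\alpha$ in time $2^{o(n)}$, a contradiction. □

## Conclusion

We have strengthened the thresholding fixed point condition for problem (1) to a necessary and sufficient condition for global optimality. It involves at most $C_p^K$ operators for every matrix and in every dimension. Iterating these operators reaches each global minimizer at an explicit linear rate that involves no condition number, and it also provides starting points for the ordinary thresholding algorithm. Exponential growth in $K$ is unavoidable, and the leading term $2/(ep)$ of $\ln C_p$ is exact as $p\to0$.

The numerical constants have not been optimized and are too large for direct practical use. The operation count assumes exact real arithmetic. The best base for a given $p$ remains open.
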